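\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem*{theorem*}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}

\title{The BAR Frontier: Decoding $n$ Bits in $R\ll\sqrt n$ Parallel Rounds\\ Costs $\widetilde\Theta(n/R)$ Bits of Authenticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An LLM service can cut latency by calling its model many times in parallel and reasoning about the answers. We determine, up to logarithmic factors, the authenticity that such a service must lose. Give a decoder unlimited computation and polynomially many exact conditional probabilities of a distribution on $n$ bits. With a budget of $R\le\sqrt n/\mathrm{polylog}(n)$ rounds, the least worst-case KL divergence from the target is $\widetilde\Theta(n/R)$, which plain parallel unmasking already attains. In particular, faithful sampling takes $\widetilde\Theta(\sqrt n)$ rounds even over a binary vocabulary, which closes the gap between the known exponents $1/3$ and $1/2$. The lower bound also holds for uniformly accurate Gaussian and uniform-noise denoisers.
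\end{abstract}

\section{Introduction}

A language model supplies conditional probabilities of a distribution $\mu$ over responses, and a decoder turns them into a response. An any-order or masked diffusion model supplies $\mu(x_i\mid x_S)$ for every set $S$ of positions. Such calls can be batched, so latency is governed by the number of sequential rounds of calls.

\citet{bar} identify three competing goals for an LLM service: a small inference \textbf{budget}, \textbf{authenticity} measured by KL divergence from a reference distribution, and \textbf{reasoning}. Their BAR theorem assumes that reasoning takes linearly many tokens and that each token takes a fixed time. Parallel decoding breaks the second assumption. Their theorem also gives no rate of exchange between budget and authenticity. We derive that rate for decoders that may reason without limit between rounds.

\subsection{Earlier Observations on Decoding Trade-offs}

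\begin{itemize}
\item \textbf{Budget vs.\ Authenticity:} Unmasking $n$ bits in $R$ random batches, independently within each batch, loses at most $n/R$ bits. The error of these factorized decoders is well understood \citep{licai,ccl,lz}. Lower bounds for them do not cover decoders that verify, revise or search. Even a random choice of schedule can evade bounds proved for deterministic ones \citep{ljw}.

\item \textbf{Authenticity vs.\ Reasoning:} A decoder can remove the loss by checking its own guesses, as in speculative decoding \citep{lkm}. \citet{agr} sample any distribution exactly in $\widetilde O(n^{2/3})$ expected rounds. For $n$ bits, \citet{auto} improve this to $O(\sqrt n\log^3 n)$.

\item \textbf{Reasoning vs.\ Budget:} The best published lower bound we know for exact conditional probabilities is $\widetilde\Omega(n^{1/3})$ rounds \citep{agr}, in the spirit of \citet{kuw}. For approximate denoisers, \citet{xp} and \citet{cw} bound the number of calls or noise levels, which does not bound the number of rounds. \citet{kw} bound rounds for Gaussian diffusion with approximate scores, including a linear bound for anisotropic boxes.
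\end{itemize}

\subsection{Research Question}

How much authenticity can reasoning and parallel calls recover within $R$ rounds? We show that, in the worst case, they reduce the loss $n/R$ by at most a polylogarithmic factor until $R$ is nearly $\sqrt n$. The endpoint of this trade-off answers Question~1 of \citet{agr}, up to logarithmic factors, for every vocabulary size from $2$ to $\mathrm{poly}(n)$.

\section{Methodology}

\subsection{Preliminaries}

Logarithms are to base $2$, and $n$ is sufficiently large. We write $a\in(1\pm\varepsilon)^t b$ for $(1-\varepsilon)^tb\le a\le(1+\varepsilon)^tb$. The three premises below define the model.

\vspace{0.5em}
\noindent\textbf{Premise A1 (The model is an oracle).}
Let $\mu$ be a distribution on $\{0,1\}^n$, and put $\mu(f)=\sum_x\mu(x)f(x)$. We identify a \emph{subcube} $Q\in\{0,1,*\}^n$ with its indicator function.
\begin{itemize}
\item The \emph{exact counting oracle} returns the real number $\mu(Q)$. Every conditional probability $\mu(x_i\mid x_S)$ is a ratio of two such answers.
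\item An \emph{$L$-accurate weighted oracle} is a fixed function that maps every product distribution $v$ on $\{0,1\}^n$ to a number in $(1\pm2^{-L})\mu(v)$. Taking $v$ uniform on $Q$ gives $\mu(Q)$ to the same relative accuracy.
\end{itemize}
Under any noise that acts independently on the bits, a posterior marginal is a ratio of two weighted counts, up to a known factor. So the second oracle supplies masked, uniform-noise and Gaussian denoisers that are accurate at every input and noise level.

\vspace{0.5em}
\noindent\textbf{Premise A2 (Rounds use up the budget, and reasoning is free).}
An \emph{$(R,m)$-decoder} is a randomized algorithm that makes at most $m$ oracle queries in at most $R$ batches and outputs a string in $\{0,1\}^n$. Each batch may depend on all earlier answers. Computation and memory are unrestricted.

\vspace{0.5em}
\noindent\textbf{Premise A3 (Authenticity is KL divergence).}
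If the output has law $P$, the authenticity loss is $\KL(\mu\,\|\,P)$, as in \citet{bar}. For the exact counting oracle, define
\[
\mathcal L^\star_{\mathrm{auth}}(n,R,m)=\inf_{(R,m)\text{-decoders}}\ \sup_\mu\ \KL(\mu\,\|\,P).
\]

We use Harris's inequality \citep{harris}: under a product measure on bits, a nondecreasing function and a nonincreasing function have nonpositive covariance.

\subsection{Formalism}

A typical string of our hard distribution contains many pairwise compatible words, which form cliques in a hidden random graph. Word frequencies are spread evenly over many scales. As a result, a query can single out only a few words that extend the largest known clique, and the rarer words average out. Lemmas~1--5 prove this for accurate weighted oracles. Lemmas~6--8 give a general reduction from exact counting to finite accuracy.

\vspace{0.5em}
\noindent\textbf{Parameters.} Fix integers $R\ge1$ and $L\ge\log n$, and set
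\begin{gather*}
w=40L,\qquad p=2^{-w},\qquad r=32wR,\qquad M=12r,\\
K=(M+r+2)w,\qquad k=\lfloor n/(rK)\rfloor,\qquad N=2^{5L}.
\end{gather*}
Assume $k\ge1$. Divide the bits into $k$ \emph{groups}, each with $r$ \emph{blocks} of $K$ bits. The groups will be independent, and any leftover bits will be uniform. We describe one group.

\vspace{0.5em}
\noindent\textbf{The hard distribution.} A \emph{vertex} is a triple $u=(j,y,\ell)$ with block $j\in[r]$, word $y\in\{0,1\}^K$ and rank $\ell\in[M]$. It is \emph{present} with probability $p^\ell$. Each pair of vertices in different blocks is present with probability $p$. All these indicators are independent, and $G$ denotes their values in all groups.

A \emph{transversal} is a set $C$ with at most one vertex per block. It is a \emph{clique} if all its vertices and pairs are present, an event of probability
\[
\beta(C)=p^{\binom{|C|}2}\prod_{(j,y,\ell)\in C}p^\ell .
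\]
It is \emph{located at} $x=(x_1,\dots,x_r)$ if $y=x_j$ for each $(j,y,\ell)\in C$. The group is distributed proportionally to
\[
F(x)=\sum_{C\text{ a clique located at }x}M^{-|C|}/\beta(C),
\]
where the empty clique is included. Let $\mu_G$ be the resulting distribution on $\{0,1\}^n$. Let $\cH_G$ be the set of strings at which cliques of total size at least $kr/4$ are located, one clique per group.

\vspace{0.5em}
\noindent\textbf{Levels.} A \emph{grid query} is a product distribution $v=v_1\otimes\dots\otimes v_r$ on the bits of a group whose one-bit probabilities are positive multiples of $2^{-5L}$. Given $v$, a vertex $u=(j,y,\ell)$ has \emph{mass} and \emph{level}
\[
\alpha(u)=v_j(y)/M,\qquad \lev(u)=\bigl\lfloor\log_{1/p}(1/v_j(y))\bigr\rfloor-\ell .
\]
Each block has mass $1$, and each level of a block has mass at most $1/M$. Put $\alpha(C)=\prod_{u\in C}\alpha(u)$. For $b\ge1$ and $z\ge0$, the transversals of size $b$ that use only $b+z$ given levels therefore have total mass at most
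\begin{equation}\label{eq:mass}
\binom rb\Bigl(\frac{b+z}{M}\Bigr)^b\le\Bigl(\frac{er}{M}\Bigr)^be^{z}\le4^{-b}e^{z}.
\end{equation}
Let $W(C)=\alpha(C)/\beta(C)$. Then
\[
Z(v):=\sum_xv(x)F(x)=\sum_{C\text{ a clique}}W(C).
\]
If $u$ lies in a block not used by a transversal $D$, the definition of level gives
\begin{equation}\label{eq:ratio}
\frac{p^{\lev(u)+1-|D|}}{M}\le\frac{W(D\cup u)}{W(D)}\le\frac{p^{\lev(u)-|D|}}{M}.
\end{equation}

\vspace{0.5em}
\noindent\textbf{Cores and tails.} Order the vertices by level, breaking ties in a fixed way. A transversal $C$ is a \emph{core} if all its levels are at most $|C|$. A transversal is an \emph{$a$-tail} if its $t$-th vertex has level greater than $a+t$ for every $t$. Subsets of $a$-tails are $a$-tails, and $(a+1)$-tails are $a$-tails.

Every transversal splits uniquely into a core $C$ and a $|C|$-tail: cut after the last index $i$ whose vertex has level at most $i$, or at $i=0$ if there is none. For any transversal $C$, let $U(C)$ be the total mass of the $|C|$-tails in the blocks unused by $C$. The empty tail has mass $1$. Define
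\[
V(C)=W(C)U(C),\qquad Y(v)=\sum_{C\text{ a core and a clique}}V(C).
\]
The numbers $V(C)$ do not depend on $G$. Hence $Y(v)$ is a positive nondecreasing function of $G$.

\subsubsection{Lemma 1 (Tails average out)}

\emph{Let $\varepsilon=\sqrt p$. With probability at least $3/4$ over $G$, the following all hold:
\begin{enumerate}[label=(\alph*)]
\item in every group, $Z(v)\in(1\pm\varepsilon)^rY(v)$ for every grid query $v$;
\item in every group, $Z(\mathrm{unif})\in(1\pm\varepsilon)^r2^r$;
\item $\mu_G(\cH_G)\ge1-1/n$.
\end{enumerate}}

\begin{proof}
Fix a group, a grid query and a transversal $D$. For $u$ in an unused block, let $X_u^D=W(D\cup u)/W(D)$ if $u$ and all its pairs with $D$ are present, and let $X_u^D=0$ otherwise. These variables are independent and have means $\alpha(u)$. By \eqref{eq:ratio}, $X_u^D\le p^2$ when $\lev(u)\ge|D|+2$.

Let $\mathcal T(D)$ be the set of $|D|$-tails in unused blocks that come after all vertices of $D$, and let $U^+(D)$ be its total mass. Splitting by the first vertex of a tail gives
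\[
U^+(D)=1+\sum_u\alpha(u)U^+(D\cup u),
\]
where $u$ ranges over the vertices with $\{u\}\in\mathcal T(D)$. Each such $u$ satisfies $\lev(u)\ge|D|+2$ and $U^+(D\cup u)\le U^+(D)$.

By Bernstein's inequality, a sum of independent $[0,p^2]$-valued variables with total mean at most $1$ is within $\varepsilon$ of its mean, except with probability $2\exp(-2^w/3)$. With that exception,
\begin{equation}\label{eq:regular}
1+\sum_uX_u^DU^+(D\cup u)\in(1\pm\varepsilon)U^+(D).
\end{equation}
For the uniform query all levels are at least $r+2$, so for each unused block $j$ we likewise have
\begin{equation}\label{eq:block}
\sum_{u\text{ in block }j}X_u^D\in1\pm\varepsilon .
\end{equation}
A group has at most $2^{5Ln}$ grid queries and $2^{2n}$ transversals. Since $n\le2^L$, a union bound gives all instances of \eqref{eq:regular} and \eqref{eq:block} with probability at least $3/4$. Assume that they hold.

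For a clique $D$, let $U_G^+(D)$ be the sum of $W(D\cup T)/W(D)$ over those $T\in\mathcal T(D)$ for which $D\cup T$ is a clique. It satisfies $U_G^+(D)=1+\sum_uX_u^DU_G^+(D\cup u)$, where terms with $X_u^D=0$ are omitted. Downward induction on $|D|$ using \eqref{eq:regular} gives $U_G^+(D)\in(1\pm\varepsilon)^{r-|D|}U^+(D)$. For a core $C$, every $|C|$-tail comes after $C$, so $U^+(C)=U(C)$. Summing over the cores that are cliques proves (a).

For the uniform query, \eqref{eq:block} shows that the cliques on any given set of blocks have total weight in $(1\pm\varepsilon)^r$. This proves (b).

To sample a group, we may draw a clique proportionally to its weight $W$ under the uniform query, write its words, and fill the other blocks uniformly. Across all groups, each set of occupied blocks has probability at most $2\cdot2^{-kr}$. By Hoeffding's inequality, fewer than $kr/4$ blocks are occupied with probability at most $2e^{-kr/8}\le1/n$. This proves (c).
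\end{proof}

\subsubsection{Lemma 2 (Known cliques bound the answer from below)}

\emph{Fix a grid query and any $G$.
\begin{enumerate}[label=(\alph*)]
\item If $A$ is a transversal and $u$ lies in an unused block, then $U(A)/4\le U(A\cup u)\le U(A)$.
\item Every clique $A$ satisfies $V(A)\le Y$.
\item If $S$ is a set of at most $1/p$ vertices, then $\sum_{A\subseteq S\text{ a clique}}V(A)\le2Y$.
\end{enumerate}}

\begin{proof}
The upper bound in (a) is immediate. Let $a=|A|$, and let $U'$ be the mass of the $a$-tails avoiding the blocks of $A\cup u$. Deleting a tail's vertex in the block of $u$, if it has one, shows that $U(A)\le2U'$.

If a tail counted by $U'$ is not an $(a+1)$-tail, then for some $t\ge1$ its first $t$ vertices have levels in $\{a+2,\dots,a+t+1\}$. Deleting them leaves a tail counted by $U'$. By \eqref{eq:mass}, these tails have mass at most $U'\sum_{t\ge1}4^{-t}\le U'/2$. This proves (a).

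Let $A^\circ$ be the core of $A$. Add the tail of $A$ to $A^\circ$ in order. By \eqref{eq:ratio} and (a),
\[
V(A)\le p^{2|A\setminus A^\circ|}\,V(A^\circ).
\]
This proves (b). It also proves (c), because $\sum_{t\ge0}(|S|p^2)^t\le2$.
\end{proof}

\subsubsection{Lemma 3 (Unexposed indicators never become more likely)}

We define an oracle and a process that exposes its answers. For each group and grid query $v$, draw an independent uniform $\zeta\in(0,1]$ and set
\[
z(v)=Y(v)\,\zeta^{-1/N}.
\]
Consider a decoder with $R$ rounds that asks for at most $2^L$ values $z(v)$ in each group. Fix its random seed. Process the rounds in order, the groups within a round in order, and each group's new queries in order.

For a new query $v$, first draw $N$ independent \emph{witnesses}. A witness is a core $C$ that is a clique, chosen with probability $V(C)/Y(v)$. Record the witnesses one at a time, and then record $z(v)$. The witnesses serve only the analysis.

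Each group keeps an ordered list $S$ of \emph{known} vertices. After a witness $C$ is drawn, its indicators count as exposed and its new vertices are appended to $S$. We then expose all remaining pair indicators inside $S$, one at a time. Each pair found present in this last step is an \emph{accident}.

After the last round, append all vertices located at the decoder's output that are not yet known. Expose the remaining pairs inside $S$, again counting the present ones as accidents. The total number of known vertices is at most $kr2^LN+krM\le2^{8L}$.

\vspace{0.3em}
\emph{At any point of this process, given the history, any set of unexposed indicators is entirely present with probability at most its prior probability.}

\begin{proof}
Given $G$, the answer $z$ has density $NY^Nz^{-N-1}\mathbf 1[Y\le z]$. A completed query therefore contributes the likelihood
\[
Nz^{-N-1}\,\mathbf 1[Y\le z]\prod_{i=1}^NV(C_i)\,\mathbf 1[C_i\text{ is a clique}],
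\]
since the powers of $Y$ cancel. This is the auxiliary-variable device familiar from slice sampling \citep{neal}. A query with only $t$ witnesses recorded contributes $Y^{-t}\prod_{i\le t}V(C_i)\mathbf 1[C_i\text{ is a clique}]$.

Once the exposed indicators are fixed, every factor is nonincreasing in $G$. So the posterior of the unexposed indicators is their product prior, reweighted by a nonincreasing function. Apply Harris's inequality.
\end{proof}

\subsubsection{Lemma 4 (Witnesses grow slowly)}

\emph{Condition on the history just before a group's queries in some round are processed. Let $c\ge1$ be an integer such that each vertex of $S$ forms a present pair with fewer than $c$ earlier vertices of $S$. Then every witness $C$ drawn for this group in this round satisfies}
\[
\Pr[\,|C|=c+s\,]\le2^{10}\,4^{-s}\qquad(s\ge1).
\]

\begin{proof}
We may assume $c<r$. The history determines the query and all cliques inside $S$. Let $Z_S$ be the sum of $V(A)$ over these cliques, and put $\pi(A)=V(A)/Z_S$.

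Fix a clique $A\subseteq S$ of size $a$, and let $h=\lceil\log_{1/p}(1/\pi(A))\rceil$. Consider a core $C=A\cup B$ with $B\cap S=\emptyset$ and $|B|=b\ge1$. Let $u$ be the first vertex of $B$, and put
\[
g=\max\{0,\ a-\lev(u)-h-2\}.
\]
Suppose that $C$ is a clique. Then Lemma~2(a,b), \eqref{eq:ratio} and $4M\le1/p$ give
\[
Y\ge V(A\cup u)\ge V(A)\,p^{\lev(u)+2-a}\ge Z_S\,p^{\,h+\lev(u)+2-a}.
\]
Lemma~2(c) gives $Y\ge Z_S/2$. Together these imply $Y\ge Z_Sp^{-g}/2$.

By Lemma~3, $C$ is a clique with probability at most $\beta(C)/\beta(A)$. Since $U(C)\le U(A)$, the witness equals $C$ with probability at most
\[
\frac{\beta(C)}{\beta(A)}\cdot\frac{2p^gW(C)U(C)}{Z_S}\le2p^g\,\pi(A)\,\alpha(B).
\]
All levels in $B$ lie between $a-h-g-2$ and $a+b$, a range of $b+h+g+3$ values. By \eqref{eq:mass}, the probability that the witness has known part $A$ and $b$ other vertices is at most
\begin{equation}\label{eq:Ab}
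\sum_{g\ge0}2p^g\,\pi(A)\,4^{-b}e^{h+g+3}\le4e^4\,4^{-b}\,\pi(A)^{1-2/w}.
\end{equation}

A nonempty clique in $S$ consists of its last vertex and some earlier neighbours of that vertex. So every clique in $S$ has size at most $c$, and the number of cliques of size $c-t$ is at most $\max(1,|S|)\,r^t\le2^{w(1+t)/4}$. By concavity, the sum of $\pi(A)^{1-2/w}$ over these cliques is at most their number to the power $2/w$, hence at most $2^{1+t}$. Summing \eqref{eq:Ab} with $b=t+s$ gives
\[
\sum_{t\ge0}4e^4\,4^{-t-s}\,2^{1+t}=16e^4\,4^{-s}\le2^{10}\,4^{-s}.\qedhere
\]
\end{proof}

\subsubsection{Lemma 5 (Authenticity lower bound at finite accuracy)}

Let $\dist$ be Hamming distance on $\{0,1,*\}^n$, and put $\theta=n^2$. Call a distribution $\nu$ \emph{smooth} if $\nu(Q)\le\theta^{\dist(Q,Q')}\nu(Q')$ for all subcubes $Q,Q'$.

\vspace{0.3em}
\emph{There is a random triple $(\nu,\mathcal O,\cH)$ such that $\nu$ is always smooth, $\mathcal O$ is always an $L$-accurate weighted oracle for $\nu$, and always $\nu(\cH)\ge1-2/n$. On average over the triple, every $(R,2^L)$-decoder using $\mathcal O$ outputs a member of $\cH$ with probability at most $4\cdot2^{-kwR}$.}

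\begin{proof}
\textbf{The oracle.} Obtain $\nu$ from $\mu_G$ by flipping each bit independently with probability $n^{-2}$, and let $\cH=\cH_G$. Changing one bit of $x$ changes $\nu(x)$ by a factor at most $n^2-1$, so $\nu$ is smooth.

For a product distribution $v$ we have $\nu(v)=\mu_G(v')$, where $v'$ is $v$ after the same flips. The one-bit probabilities of $v'$ are at least $n^{-2}$. Rounding them to the grid changes every $v'(x)$ by a factor in $(1\pm2^{-3L})^n$. Let $v^1,\dots,v^k$ be the resulting grid queries for the groups. Up to the rounding factor,
\[
\nu(v)=2^{-n}\prod_{i=1}^k\frac{Z_i(v^i)}{Z_i(\mathrm{unif})},
\]
where the subscript indicates the group. Define $\mathcal O(v)=2^{-n-kr}\prod_iz_i(v^i)$.

Each ratio $z/Y$ is at least $1$, and it exceeds $\exp(2^{-2L})$ with probability $\exp(-2^{3L})$. So with probability at least $1/2$, no ratio exceeds this bound and the conclusions of Lemma~1 hold. Call this the \emph{good event}. On it, $\mathcal O$ is $L$-accurate, because $k\le2^L/1000$. On it we also have $\nu(\cH)\ge1-2/n$, because some bit is flipped with probability at most $1/n$.

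\textbf{Progress of the decoder.} Run the process of Lemma~3 without conditioning on the good event. Each group keeps a counter $c$, initially $1$. In each round, let $\sigma\ge0$ be the amount by which the group's largest witness exceeds $c$, with $\sigma=0$ if none does. After the round, increase $c$ by $\sigma$ plus the number of accidents in that group and round. At the end, add the accidents found at the output.

An earlier neighbour of a vertex either belongs to the witness that introduced the vertex or comes from an accident at that time. So after each update, every known vertex has fewer than $c$ earlier neighbours. In particular, the final counter bounds the size of every clique located at the output.

By Lemma~4 and a union bound over at most $2^LN$ witnesses, each $\sigma$ satisfies
\[
\E[\,2^\sigma\mid\text{history}\,]\le1+2^{6L+10}\le2^w .
\]
Let $\Sigma$ be the sum of $\sigma$ over all groups and rounds. Then $\E\,2^\Sigma\le2^{kwR}$.

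Let $X$ be the total number of accidents. At most $2^{16L}$ pairs are tested, and by Lemma~3 each is present with conditional probability at most $p$. Hence $\E\,2^X\le(1+p)^{2^{16L}}\le2$.

An output in $\cH$ requires $k+\Sigma+X\ge kr/4=8kwR$. So $\Sigma$ or $X$ must be at least $2kwR$. By Markov's inequality, this has probability at most $2\cdot2^{-kwR}$. Finally, condition the triple on the good event, which at most doubles this probability.
\end{proof}

\subsubsection{Lemma 6 (A basis adapted to the queries)}

A decoder with exact answers can combine them so that their leading digits cancel. The next two lemmas control such cancellations. Let $e_0,e_1$ and $e_*=e_0+e_1$ be the one-bit indicator functions, so that $Q=\bigotimes_ie_{Q_i}$.

\vspace{0.3em}
\emph{Take a finite list of subcubes $Q$ with positive weights $\omega(Q)$ of total at most $5$. The real functions on $\{0,1\}^n$ have a basis of subcubes $B$ whose dual functionals are products $\psi_B=\bigotimes_i\psi_{B,i}$, such that:
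\begin{enumerate}[label=(\alph*)]
\item $\psi_{B,i}$ takes values in $\{0,\pm1\}$ on $e_0,e_1,e_*$, and $\psi_{B,i}(e_{B_i})=1$;
\item if $Q$ is listed and $\psi_B(Q)\ne0$, then $2^{\dist(B,Q)}\omega(Q)\le5$.
\end{enumerate}}

\begin{proof}
Build a binary tree of depth $n$ with the weighted list at its root. At a node of depth $i-1$, let $c\in\{0,1,*\}$ be a symbol of least total weight in coordinate $i$ of the node's list. The other two symbols $a,b$ give a basis $e_a,e_b$ of the one-bit functions. Its two dual functionals take values $\pm1$ on $e_c$.

Label the children $a$ and $b$, and attach the corresponding dual functionals. In child $a$, delete the entries with symbol $b$ and double the weights of those with symbol $c$. Treat child $b$ symmetrically. By the choice of $c$, the total weight does not increase.

Each leaf spells a subcube $B$. Let $\psi_B$ be the product of the functionals on its path. Then $\psi_B(B)=1$. For any other leaf $B'$, the factor at the node where the paths separate gives $\psi_B(B')=0$. So the $2^n$ leaves form a basis satisfying (a). If $\psi_B(Q)\ne0$, then $Q$ survives to the leaf $B$, and its weight is doubled exactly $\dist(B,Q)$ times. This proves (b).
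\end{proof}

\subsubsection{Lemma 7 (Cancellation does not survive all small restrictions)}

A \emph{restriction} $\rho$ assigns values to $|\rho|$ coordinates. Let $f^\rho(x)$ be the value of $f$ after those coordinates of $x$ are overwritten. For a family $\cQ$ of subcubes, let $\cN_t(\cQ)$ be the set of subcubes within distance $t$ of a member. Fix $m\ge n$, and put
\[
d=\lfloor\log 5m\rfloor,\qquad \Delta=\lfloor\log_{3/2}m\rfloor+1,\qquad \tau_j(f)=\max_{|\rho|\le j}|\nu(f^\rho)| .
\]

\emph{There is $\Lambda=2^{O(\log^2m\log^2n)}$ with the following property. If $\nu$ is smooth, $|\cQ|\le m$ and $f\in\operatorname{span}\cQ$, then $f$ has an expansion}
\[
f=\sum_{B\in\cN_d(\cQ)}b_BB\qquad\text{\emph{of cost}}\qquad\sum_B|b_B|\,\nu(B)\le\Lambda\,\tau_\Delta(f).
\]

The idea of isolating one of $m$ terms through $O(\log m)$ coordinates comes from \citet{wy} and \citet{cm}. Here the expansion must also stay near $\cQ$, because $\nu$ need not be a product measure.

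\begin{proof}
Let $\Gamma=m(2n+1)^{d+2}$, which bounds $|\cN_{d+2}(\cQ)|$. Put $d'=1+\log5\Gamma$ and $\Lambda_1=5\Gamma\theta^{d'}=2^{O(\log m\log^2n)}$. We show by induction on $j$ that, if also $|\cQ|<(3/2)^j$, there is an expansion of cost at most $\Lambda_1^j\tau_j(f)$. The case $j=\Delta$ is the lemma. For $j=0$, the family is empty and $f=0$.

\textbf{Removing a common symbol.} Let $j\ge1$. Let $Q^\star_i$ be a most frequent symbol in coordinate $i$ of $\cQ$. Define a functional $\lambda_i$ on one-bit functions $h$ by $\lambda_i(h)=h(1)$, $h(0)$ or $h(0)-h(1)$, according as $Q^\star_i$ is $0$, $1$ or $*$. It vanishes on $e_{Q^\star_i}$.

Let $f_i$ be the result of applying $\lambda_i$ to the $i$-th variable of $f$, viewed as a function on $\{0,1\}^n$ that ignores $x_i$. Then $\tau_{j-1}(f_i)\le2\tau_j(f)$. Moreover, $f_i$ is spanned by at most $\frac23|\cQ|$ subcubes of $\cN_1(\cQ)$: take the members with $Q_i\ne Q_i^\star$ and replace their $i$-th symbol by $*$. By induction,
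\begin{equation}\label{eq:fi}
f_i=\sum_{A\in\cN_{d+1}(\cQ)}c_{i,A}A,\qquad\sum_A|c_{i,A}|\,\nu(A)\le2\Lambda_1^{j-1}\tau_j(f).
\end{equation}

\textbf{Choosing the basis.} Apply Lemma~6 to the following list, with repetitions allowed: $Q^\star$ with weight $3$, each member of $\cQ$ with weight $1/m$, and each member of $\cN_{d+2}(\cQ)$ with weight $1/\Gamma$. Expand $f$ in this basis, with coefficients $b_B=\psi_B(f)$. By Lemma~6(b), only subcubes in $\cN_d(\cQ)$ occur, and $\psi_B(Q^\star)=0$ whenever $B\ne Q^\star$.

\textbf{Bounding the coefficients.} Let $B\ne Q^\star$. Some factor $\psi_{B,i}$ vanishes on $e_{Q^\star_i}$, so it equals $\pm\lambda_i$. Hence
\[
b_B=\pm\psi_B\bigl(f_i\cdot e_{B_i}(x_i)\bigr)=\pm\sum_Ac_{i,A}\,\psi_B\bigl(A\cdot e_{B_i}(x_i)\bigr).
\]
Each product $A\cdot e_{B_i}(x_i)$ is zero or a member of $\cN_{d+2}(\cQ)$ within distance $1$ of $A$. By Lemma~6, $\psi_B$ takes a value in $\{0,\pm1\}$ on it, and a nonzero value forces $\dist(A,B)\le d'$. Smoothness and \eqref{eq:fi} give
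\[
|b_B|\,\nu(B)\le2\theta^{d'}\Lambda_1^{j-1}\tau_j(f).
\]
There are at most $\Gamma$ such terms. Since $\nu(f)=\sum_Bb_B\nu(B)$, the term $B=Q^\star$ costs at most $|\nu(f)|$ plus their total cost. So the whole expansion costs at most $(1+4\Gamma\theta^{d'}\Lambda_1^{j-1})\tau_j(f)\le\Lambda_1^j\tau_j(f)$.
\end{proof}

\subsubsection{Lemma 8 (Exact answers can be simulated)}

\emph{Let $m\ge n\ge R$ and $L=\lceil C_0\log^2m\log^2n\rceil$, where $C_0$ is a large absolute constant. To each smooth $\nu$ we can associate a random distribution $\mu$ with $\mu\le\frac32\nu$ pointwise, so that the following holds. For every $(R,m)$-decoder $\mathcal A$ using exact counts, there is an $(R,2^L)$-decoder $\mathcal A'$ such that}
\[
\Pr[\mathcal A^{\mu}\in\cH]\le3\Pr[\mathcal A'^{\,\mathcal O}\in\cH]
\]
\emph{for every smooth $\nu$, every $L$-accurate oracle $\mathcal O$ for $\nu$, and every set $\cH$. The left side is averaged over $\mu$.}

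\begin{proof}
\textbf{The perturbation.} Add the whole cube to the first batch of queries, and increase $m$ by one. Let $J\le(2n+1)^\Delta$ be the number of restrictions with $|\rho|\le\Delta$. Define
\[
\Phi_\nu f=\bigl(\nu(f^\rho)\bigr)_{|\rho|\le\Delta}\in\mathbb R^J,\qquad \eta=\frac1{2nJ\theta^\Delta}.
\]
For a standard Gaussian vector $\gamma\in\mathbb R^J$, define a signed measure $\tilde\mu$ by
\[
\tilde\mu(f)=\nu(f)+\eta\,\langle\gamma,\Phi_\nu f\rangle .
\]
For a subcube $B$ and $|\rho|\le\Delta$, the function $B^\rho$ is zero or a subcube within distance $\Delta$ of $B$. So on the event $\|\gamma\|_2\le2\sqrt J$, smoothness gives $\tilde\mu(x)\in(1\pm1/n)\nu(x)$ for all $x$. This event has probability at least $3/4$. Let $\mu$ be the normalization of $\tilde\mu$, conditioned on this event.

We give $\mathcal A$ the values of $\tilde\mu$, from which it can compute those of $\mu$. We may assume that its queries are linearly independent, since linearity determines the other answers.

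\textbf{Comparing two laws.} Fix a linearly independent family $\cQ$ of at most $m$ subcubes. By Lemma~7, $\Phi_\nu$ is injective on its span. So for unconditioned $\gamma$, the answers to $\cQ$ have a Gaussian density $\varphi_\nu$.

Let $\nu'$ be any distribution with $\nu'(B)\in(1\pm3\cdot2^{-L})\nu(B)$ for all $B\in\cN_{d+\Delta}(\cQ)$. For $f\in\operatorname{span}\cQ$ and $|\rho|\le\Delta$, restricting the expansion in Lemma~7 gives
\[
|\nu'(f^\rho)-\nu(f^\rho)|\le3\cdot2^{-L}\theta^\Delta\Lambda\,\tau_\Delta(f).
\]
Put $\xi=3\cdot2^{-L}\theta^\Delta\Lambda\sqrt J$. Since the empty restriction is included,
\begin{equation}\label{eq:close}
|\nu'(f)-\nu(f)|\le\|\Phi_{\nu'}f-\Phi_\nu f\|_2\le\xi\,\|\Phi_\nu f\|_2 .
\end{equation}

Choose a basis $(f_i)$ of the span for which the vectors $\Phi_\nu f_i$ are orthonormal. Describe the answers by the coordinates $y_i=(\text{answer for }f_i-\nu(f_i))/\eta$. Under the perturbation of $\nu$, the vector $y$ is standard Gaussian. Under the perturbation of $\nu'$, it is Gaussian, and by \eqref{eq:close} its mean has norm at most $\xi/\eta$ and its covariance eigenvalues lie in $(1\pm\xi)^2$.

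Call an answer vector \emph{bounded} if it arises from $\nu$ and some $\gamma$ with $\|\gamma\|_2\le2\sqrt J$. Such a vector has $\|y\|_2\le2\sqrt J$. At a bounded vector, the formula for the Gaussian density gives
\begin{equation}\label{eq:density}
\Bigl|\ln\frac{\varphi_\nu}{\varphi_{\nu'}}\Bigr|=O\Bigl(m\xi+J\xi+\sqrt J\,\xi/\eta\Bigr)\le\frac1{4n}.
\end{equation}
Both steps hold for large $C_0$, because $n$, $m$, $J$, $\theta^\Delta$, $1/\eta$ and $\Lambda$ are all $2^{O(\log^2m\log^2n)}$.

\textbf{The simulation.} The decoder $\mathcal A'$ runs $\mathcal A$. In round $i$, let $\cQ_i$ be the set of all queries so far. Then $\mathcal A'$ does the following.
\begin{enumerate}
\item It asks $\mathcal O$ for all subcubes in $\cN_{d+\Delta}(\cQ_i)$ that it has not yet queried.
\item It picks the distribution $\nu_i$ of least Euclidean norm for which all answers received from $\mathcal O$ are $L$-accurate. One exists, since $\nu$ qualifies.
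\item It draws the new answers for $\mathcal A$ from the Gaussian law for $\nu_i$, conditioned on the answers already given to $\mathcal A$.
\end{enumerate}
This takes $R$ rounds and at most $m(2n+1)^{d+\Delta}\le2^L$ queries. Each $\nu_i$ satisfies the hypothesis on $\nu'$ for $\cQ_i$.

Fix the seed of $\mathcal A$. A transcript $a=(a_1,\dots,a_R)$ of answers then determines all queries. For unconditioned $\gamma$, conditioning on earlier answers imposes only the corresponding linear equations on $\gamma$. So the real and simulated transcripts have densities
\[
\prod_{i=1}^R\frac{\varphi_\nu(a_{\le i})}{\varphi_\nu(a_{<i})}
\qquad\text{and}\qquad
\prod_{i=1}^R\frac{\varphi_{\nu_i}(a_{\le i})}{\varphi_{\nu_i}(a_{<i})}.
\]
By \eqref{eq:density}, on bounded transcripts the first is at most $e^{R/(2n)}\le2$ times the second. Conditioning on $\|\gamma\|_2\le2\sqrt J$ costs a further factor of at most $4/3$.
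\end{proof}

\subsection{The BAR Frontier Theorem (Optimal Trade-off)}

\begin{theorem*}
There is an absolute constant $c_0>0$ such that the following hold for all large $n$.
\begin{enumerate}[label=(\alph*)]
\item (Exact counts.) Let $m\ge2n$ and $1\le R\le c_0\sqrt n/(\log m\log n)^3$. Then
\[
\boxed{\;\frac{c_0\,n}{R\,(\log m\log n)^4}\;\le\;\mathcal L^\star_{\mathrm{auth}}(n,R,m)\;\le\;\frac nR\;}
\]
Moreover, every $(R,m)$-decoder has total variation error at least $1-4/n$ on some target.
\item (Accurate denoisers.) Let $L\ge\log n$ be an integer and $1\le R\le c_0\sqrt{n/L^3}$. For every $(R,2^L)$-decoder, there are a target and an $L$-accurate weighted oracle on which its authenticity loss is at least $c_0n/(RL^2)$ and its total variation error is at least $1-4/n$.
\item (Faithful sampling.) Suppose a sampler makes polynomially many exact counting queries in expectation and has total variation error at most $1/3$ on every distribution on $\{0,1\}^n$. Then it needs $\Omega(\sqrt n/\log^6n)$ expected rounds on some distribution.
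\end{enumerate}
\end{theorem*}

\begin{proof}
\textbf{Accurate denoisers.} We have $rK\le14r^2w=O(L^3R^2)$. So the hypothesis of (b) gives $k\ge1$ and
\[
kwR\ge\max\bigl\{40\log n,\ \Omega\bigl(n/(RL^2)\bigr)\bigr\}.
\]
By Lemma~5 and averaging, some instance has $\nu(\cH)\ge1-2/n$ and $P(\cH)\le4\cdot2^{-kwR}$. This gives the total variation bound. Data processing gives
\[
\KL(\nu\,\|\,P)\ge\nu(\cH)\log\frac1{P(\cH)}-1\ge\frac{kwR}2,
\]
which proves (b).

\textbf{Exact counts.} Take $L$ as in Lemma~8. For small enough $c_0$, the hypothesis of (a) gives $k\ge1$. Apply Lemma~8 to each triple of Lemma~5 and average. We obtain $\mu$ and $\cH$ with $\mu(\cH)\ge1-3/n$ and $P(\cH)\le12\cdot2^{-kwR}$. The same calculation proves both lower bounds in (a).

\textbf{The matching decoder.} The upper bound is the standard analysis of parallel unmasking \citep{licai,ccl,lz}. Order the bits uniformly at random and split them into batches of size $b=\lceil n/R\rceil$. Draw each bit from its marginal given the earlier batches, or arbitrarily if those have probability zero. This takes at most $R$ rounds and $2n$ queries.

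Let $h_t$ be the entropy under $\mu$ of the $(t+1)$-st bit given the first $t$, averaged over the order. Then $1\ge h_0\ge\dots\ge h_{n-1}\ge0$. By convexity and the chain rule, the loss is at most
\[
\sum_{t=0}^{n-1}\bigl(h_{b\lfloor t/b\rfloor}-h_t\bigr)\le(b-1)(h_0-h_{n-1})\le\frac nR .
\]

\textbf{Faithful sampling.} Stop the sampler before it exceeds four times its worst-case expected number of rounds or queries. This changes its output with probability at most $1/2$, so its total variation error is at most $5/6$. Part (a) now gives (c).
\end{proof}

\subsection{Discussion}

The theorem separates three kinds of services.

\begin{enumerate}
\item \textbf{Services with a tight budget:} Below about $\sqrt n$ rounds, plain parallel unmasking has nearly the best worst-case loss. Drafting, verification, remasking and search are all covered by Premise~A2. They gain at most a polylogarithmic factor, even with quasi-polynomially many calls.

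\item \textbf{Services that must be faithful:} \citet[Theorem~1]{auto} sample any distribution on $[q]^n$ from its conditional marginals, using $O(\sqrt{n\log q}\,\log^3n)$ rounds and $O(qn\log n)$ queries in expectation. Part (c) shows that their round count is optimal up to logarithmic factors whenever $2\le q\le\mathrm{poly}(n)$, since a binary target embeds in any larger vocabulary.

\item \textbf{Services that change the noise process:} By part (b), the lower bound persists for a decoder that may combine masked, uniform-noise and Gaussian denoisers. It holds even if their errors are quasi-polynomially small at every input.
\end{enumerate}

The hard instances of \citet{agr} are uniform on affine subspaces of $\mathbb F_2^n$, and no such instances can prove part (c). For them, a counting query tests independence in a matroid, and a basis of that matroid yields a sample in one more round. A basis can be found in $\widetilde O(n^{7/15})$ rounds \citep{kps}.

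\subsection{Limitations}

\textbf{Logarithmic factors.}
The exponents of $n$ and $R$ are tight. We have not optimized the logarithmic factors or the constants, which are large.

\textbf{Black-box scope.}
The bounds concern decoders that see the target only through its oracle. They do not restrict retraining or access to model weights. The hard distributions have exponentially long descriptions, and natural text may be much easier.

\textbf{Form of the budget.}
Parts (a) and (b) impose a hard cap on rounds. Part (c) and the matching exact sampler concern expected rounds.

\subsection{Future Work}

Lemma~8 treats exact subcube counts. We do not know whether the same frontier holds when weighted counts or Gaussian scores are returned with infinite precision. It also remains to decide whether it holds for targets whose conditional probabilities are computed by a polynomial-size network.

\end{document}
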